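# The k edge-disjoint 3-hop-constrained paths problem with several pairs of terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with nonnegative edge costs, an integer $k$ and $d$ pairs of terminals, we look for a cheapest subgraph in which every pair is joined by $k$ edge-disjoint paths with at most three edges. For one pair, Bendali et al. (2010) proved that the relaxation given by the trivial, $st$-cut and 3-path-cut inequalities is integral. Treating the pairs one at a time therefore gives a $d$-approximation. We show that this ratio is optimal: for every fixed demand graph with $d$ edges, when $k$ is part of the input, approximation within any constant smaller than $d$ is NP-hard. We also determine the integrality gap of the relaxation for every demand graph and every $k$. Up to factors polylogarithmic in $d$, it equals $\min\{d,\,p+k\}$, where $p$ is the pseudoarboricity of the demand graph. The upper bound comes from a randomized $O(p+k\log^2 2d)$-approximation algorithm. If a fixed fraction of the paths may be given up, the cost guarantee no longer depends on $k$. Finally, two pairs already give polytopes of extension complexity $2^{\Omega(\sqrt n)}$ on $n$ nodes, with $k$ growing with $n$.

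## 1. Introduction

Let $G=(V,E)$ be a graph with costs $c:E\to\mathbb R_+$. A *3-$st$-path* is a path between the nodes $s$ and $t$ with at most three edges. Let $H=(S,D)$ be a simple graph with $S\subseteq V$, called the *demand graph*. Its nodes are the *terminals* and its $d=|D|\ge1$ edges are the *demands*. An edge set $F\subseteq E$ is a *$k$-solution* if it contains $k$ edge-disjoint 3-$st$-paths for each demand $st$. Paths of different demands may share edges. The *$k$-edge-connected 3-hop-constrained network design problem* (kHNDP) asks for a $k$-solution of minimum cost.

Bendali, Diarrassouba, Mahjoub and Mailfert [1] settled the case $d=1$. They showed that the trivial, $st$-cut and 3-path-cut inequalities describe the polytope, and that the problem is a minimum cost flow problem. They proposed this case as a tool for solving, or bounding, the problem with several demands, and noted that the inequalities are insufficient for two demands. This leaves two questions. How strong is their relaxation for several demands? Can one do better than solving each demand separately and taking the union, which loses a factor $d$?

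In this paper we answer both questions, the first one up to logarithmic factors. Let $p$ be the least integer such that $H$ has an orientation with all in-degrees at most $p$. This is the pseudoarboricity of $H$. It equals 1 for forests and is always $O(\sqrt d)$. We prove that the integrality gap lies between
$$\Omega\big(\min\{d,\;p+k/\log 2k\}\big)\qquad\text{and}\qquad \min\{d,\;8p+O(k\log^2 2d)\}.$$
The upper bound is achieved by a randomized polynomial time algorithm. If only $k-\Delta$ paths have to be delivered, with $\Delta\le k/2$, both bounds hold with $k/(\Delta+1)$ in place of $k$.

For fixed $H$, the gap tends to exactly $d$ as $k$ grows. Our main result is that no other efficient method does better. For every fixed $H$, with $k$ part of the input, it is NP-hard to approximate the kHNDP within any constant smaller than $d$. In particular, already for two demands, the union of two optimal single-pair solutions has the best possible constant ratio unless P = NP. We also show that for two demands the polytope has no extended formulation of polynomial size.

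In telecommunication networks, the disjoint paths protect a demand against link failures, while the hop limit controls delay. The polyhedral study of these requirements goes back to Dahl [2], who introduced the path-cut inequalities. Before [1], the single-pair polytope was described by Huygens et al. [3] for $k=2$, and by Dahl et al. [4] for two hops. With four hops, even the single-pair problem is NP-hard (Bley and Neto [5]). For several demands, formulations and exact algorithms are given by Huygens et al. [6], Botton et al. [7] and Diarrassouba et al. [8].

Less is known about worst-case guarantees. Without hop limits, the cut relaxation has gap at most 2 (Jain [9]). Polylogarithmic ratios are known for $k=1$, and for some fault-tolerant variants, if the hop limit may be exceeded by a polylogarithmic factor [10–12]. Here the hop limit is kept exactly. In that setting the case $k=1$ reduces, up to a constant factor, to the directed Steiner forest problem, for which Chekuri et al. [13] give the ratio $O(d^{1/2+\varepsilon})$. When all demands share a terminal, Laekhanukit's algorithm for shallow directed instances [14] gives the ratio $O(k^2\log|V|)$. Our bound applies to all demand graphs, is linear in $k$, and is $O(\sqrt d)$ for every fixed $k$.

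The closest hardness results concern the $k$-connected directed Steiner tree problem. Cheriyan et al. [15] showed that it is APX-hard with two terminals. For $d$ terminals, Liao et al. [16] proved $\Omega(d/\log d)$-hardness unless NP = ZPP, and $\Omega(d)$-hardness under a planted clique hypothesis. Our reduction also gives the exact threshold $d$ for that problem, under P ≠ NP and in digraphs of depth three.

Section 2 contains the formulation and two graph constructions. The rounding algorithm is presented in Section 3, and the lower bounds on the gap in Section 4. Section 5 is devoted to the main result and to the polytope. We close with some remarks in Section 6.

## 2. Notations and preliminary results

### 2.1. Notations

The graph $G$ has no loops and may have parallel edges. All graphs built for lower bounds will be simple. For $W\subseteq V$, $\delta(W)$ is the set of edges with exactly one end in $W$, and $\delta(u)=\delta(\{u\})$. We write $x(F)=\sum_{e\in F}x(e)$ and $cx=\sum_e c(e)x(e)$.

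By a theorem of Hakimi [17],
$$p=\Big\lceil\max_{\emptyset\ne S'\subseteq S}|D(S')|/|S'|\Big\rceil, \tag{2.1}$$
where $D(S')$ is the set of demands with both ends in $S'$. The ratio in (2.1) is at most $\min\{|S'|/2,\,d/|S'|\}$, so $p\le\lceil\sqrt{d/2}\,\rceil$. We fix an orientation of $H$ with in-degrees at most $p$, which can be found by a flow computation, and write demands as ordered pairs $h=(s,t)$.

### 2.2. Formulation

Let $h=(s,t)$ be a demand. An *$st$-cut* is a set $\delta(W)$ with $s\in W$ and $t\notin W$. Consider a partition $V_0,\dots,V_4$ of $V$ into nonempty sets with $s\in V_0$ and $t\in V_4$. The edges joining sets $V_i$ and $V_j$ with $|i-j|\ge2$ form a *3-path-cut*. The incidence vector of a $k$-solution satisfies, for every demand,
$$x(\delta(W))\ge k\quad\text{for all $st$-cuts }\delta(W), \tag{2.2}$$
$$x(T)\ge k\quad\text{for all 3-path-cuts }T. \tag{2.3}$$
Let $P_k(G,H)$ be the set of vectors $x\in[0,1]^E$ that satisfy (2.2) and (2.3) for all demands.

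For an integer $\Delta$ with $0\le\Delta<k$, let $\gamma(H,k,\Delta)$ be the least number $\gamma$ such that, for all $G$, all $c\ge0$ and all $x\in P_k(G,H)$, some $(k-\Delta)$-solution costs at most $\gamma\, cx$. Thus $\gamma(H,k,0)$ is the integrality gap. Throughout the paper we put
$$w=\Delta+1,\qquad \kappa=k/w .$$

### 2.3. Graph transformation

We recall the auxiliary digraph of [1]. For $h=(s,t)$, the digraph $\tilde G_h$ has the nodes $s$, $t$, and two nodes $u,u'$ for each $u\in V\setminus\{s,t\}$. An edge $st$ gives an arc $(s,t)$, an edge $su$ gives an arc $(s,u)$, and an edge $ut$ gives an arc $(u',t)$. Any other edge $uv$ gives the two arcs $(u,v')$ and $(v,u')$. These arcs are called *ordinary*, and each has the cost of its edge. For every $u$ there is also a *dummy* arc $(u,u')$, of zero cost and infinite capacity.

A *$j$-flow* is an integer $st$-flow of value $j$ with at most one unit on each ordinary arc. The next lemma is essentially in [1, Section 4]. We include a short proof.

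**Lemma 2.1.** *Let $h=(s,t)$ be a demand and $x\in[0,1]^E$.*

1. *The vector $x$ satisfies (2.2) and (2.3) for $h$ if and only if $\tilde G_h$ has an $st$-flow of value $k$ in which each arc coming from an edge $e$ carries at most $x(e)$.*
2. *The edges corresponding to the arcs used by a $j$-flow contain $j$ edge-disjoint 3-$st$-paths.*

**Proof.** (1) Suppose that $x$ satisfies the inequalities. Let $W$ be the source side of an $st$-dicut of finite capacity, so that $u\in W$ implies $u'\in W$. Put
$$V_1=\{u:u\in W\},\quad V_2=\{u:u\notin W,\ u'\in W\},\quad V_3=\{u:u'\notin W\},$$
where $u$ ranges over $V\setminus\{s,t\}$, and put $V_0=\{s\}$, $V_4=\{t\}$. The capacity of the dicut is $x(T)$, where $T$ is the set of edges between nonconsecutive classes. If all classes are nonempty, $T$ is a 3-path-cut. Otherwise $T$ contains an $st$-cut. So the capacity is at least $k$, and the flow exists.

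Conversely, every $st$-dipath crosses a given $st$-cut or 3-path-cut in the forward direction. Each edge of the cut has at most one arc in that direction. Hence a flow of value $k$ implies the inequalities.

(2) Suppose that the two arcs $(u,v')$ and $(v,u')$ of one edge both carry flow. Subtract the smaller value from both, and add it to $(u,u')$ and $(v,v')$. This *uncrossing* preserves flow conservation. Once it has been applied wherever possible, each edge is used at most once, and the flow decomposes into the required paths. □

Uncrossing applies to fractional flows too. So the flow in (1) can be assumed to cost at most $cx$, and a cheapest $k$-flow costs no more. Taking the union over all demands gives the following.

**Corollary 2.1** ([1]). *One can compute in polynomial time a $k$-solution of cost at most $d\cdot\min\{cx:x\in P_k(G,H)\}$, provided this polytope is nonempty.*

Lemma 2.1(1) also shows that this minimum can be computed by a linear program of polynomial size.

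### 2.4. Encoding long directed paths by paths with three edges

Most of our lower bounds use one construction. As in earlier hardness proofs for connectivity problems [15,18], it consists mostly of edges of cost zero, which a large requirement forces to be used.

A *path system* for $H$ consists of a finite set $U$, an integer $m\ge1$ and, for every demand $h$, a simple digraph $\Gamma_h$ on the node set $A_h\cup U\cup B_h$. Here $A_h$ is a set of $m$ sources and $B_h$ is a set of $m$ sinks. These sets are disjoint from each other and from $U$. For $Y\subseteq U$, let $\nu_h(Y)$ be the maximum number of node-disjoint dipaths of $\Gamma_h$ from $A_h$ to $B_h$ whose inner nodes lie in $Y$. We call $Y$ *good* if $\nu_h(Y)=m$ for every $h$.

Given a path system and an integer $k\ge4|U|+m$, we build a simple graph $G$ containing $S$ as follows.

(i) For each $u\in U$, create two *core* nodes $u^-$, $u^+$ and the edge $u^-u^+$. Join every core node to every terminal.

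(ii) For each core node $z$ and each terminal $s$, create a node $z_s$ adjacent to $z$ and to $s$.

(iii) For each demand $h=(s,t)$, add the nodes of $A_h$ and join them to $s$. Add the nodes of $B_h$ and join them to $t$. For each arc $(y,z)$ of $\Gamma_h$, add an edge between $\mathrm{out}(y)$ and $\mathrm{in}(z)$. Here $\mathrm{out}(u)=u^+_s$ and $\mathrm{in}(u)=u^-_t$ for $u\in U$, while a source or sink stands for itself.

(iv) For each demand, add $k-4|U|-m$ *padding* paths with three edges between its terminals, using new inner nodes.

The edges $u^-u^+$ have cost 1. All other edges are *free*, that is, they have cost 0. For $Y\subseteq U$, let $G_Y$ consist of the free edges and the edges $u^-u^+$ with $u\in Y$.

**Lemma 2.2.** *For every demand $h=(s,t)$ and every $Y\subseteq U$, the maximum number of edge-disjoint 3-$st$-paths in $G_Y$ is $k-m+\nu_h(Y)$. In particular, the optimum of the kHNDP on $G$ is the minimum size of a good set.*

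**Proof.** A path between terminals that meets an inner node of a padding path contains that whole path. So we may delete the padding paths and prove that the maximum is $4|U|+\nu_h(Y)$.

First take $\nu$ disjoint dipaths from $A_h$ to $B_h$ with inner nodes in $Y$. We choose 3-$st$-paths as follows.

- If $u\in U$ lies on none of the dipaths, take the four paths $(s,z_s,z,t)$ and $(s,z,z_t,t)$ with $z\in\{u^-,u^+\}$.
- If $u$ lies on one of them, take the three paths $(s,u^-_s,u^-,t)$, $(s,u^-,u^+,t)$ and $(s,u^+,u^+_t,t)$.
- For each arc $(y,z)$ of the dipaths, take $(s,\mathrm{out}(y),\mathrm{in}(z),t)$.

These paths are edge-disjoint. A dipath has one more arc than it has inner nodes, so their number is $4|U|+\nu$.

Conversely, take $j$ edge-disjoint 3-$st$-paths in $G_Y$. No two terminals are adjacent, so no inner node of these paths is a terminal. Represent a path $(s,y,z,t)$ by the arc $(y,z)$, and a path $(s,z,t)$ by a loop at $z$. A node that is neither a core node nor a terminal is adjacent to exactly one terminal. Hence the only possible arcs are:

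- loops at core nodes;
- the arcs $(z_s,z)$ and $(z,z_t)$, for core nodes $z$;
- arcs between $u^-$ and $u^+$, for $u\in Y$;
- the arcs $(\mathrm{out}(y),\mathrm{in}(z))$, for arcs $(y,z)$ of $\Gamma_h$.

Add the arc $(z_t,z_s)$ for each core node $z$. We obtain a digraph with $j+2|U|$ arcs, on $A_h\cup B_h$ and the $6|U|$ *internal* nodes $z,z_s,z_t$. All its in-degrees and out-degrees are at most one, because $G$ is simple and the paths are edge-disjoint. Its components are therefore dipaths and cycles. A dipath from $A_h$ to $B_h$ has one more arc than internal nodes, and any other component has at most as many arcs as internal nodes. So at least $j-4|U|$ components are dipaths from $A_h$ to $B_h$.

The six internal nodes belonging to an element $u$ can be entered only at $u^-_t$ and left only at $u^+_s$. Going from the former to the latter within these six nodes requires the arc $(u^-,u^+)$, and hence $u\in Y$. Thus our dipaths give node-disjoint dipaths of $\Gamma_h$ with inner nodes in $Y$, and $\nu_h(Y)\ge j-4|U|$. □

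## 3. Rounding the linear relaxation

The algorithm samples dipaths from the flows of Lemma 2.1. Edges used as first or second edges are bought for all demands together. Each demand then pays separately for the few last edges that it needs.

### 3.1. Sampling for one demand

Fix a demand $h=(s,t)$. A *packing* is a family $\mathcal P$ of $st$-dipaths of $\tilde G_h$ with weights $f_P>0$, such that the total weight is at most $k$ and the weight through each ordinary arc is at most 1. For $\lambda\ge1$, a *$\lambda$-sample* is a family of independent Poisson variables $N_P$, $P\in\mathcal P$, with means $\lambda f_P$. The dipath $P$ is *sampled* if $N_P\ge1$.

In the next proof only cuts contained in the sample are counted, so the bound does not depend on the size of the graph. This is the counting idea used for sample compression [19].

**Lemma 3.1.** *Let $j\in\{1,\dots,k\}$ and $\beta>0$, and take a $\lambda$-sample of a packing of total weight at least $j-1+\beta$. The probability that the union of the sampled dipaths carries no $j$-flow is at most $(e^7\lambda)^k e^{-\lambda\beta}$.*

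**Proof.** Let $R$ be the set of ordinary arcs on sampled dipaths. If there is no $j$-flow, the max-flow min-cut theorem gives a set $Z\subseteq R$, with $|Z|\le j-1$, that meets every sampled dipath.

Fix a set $Z$ of at most $j-1$ ordinary arcs. The dipaths avoiding $Z$ have weight at least $\beta$, so the probability that none of them is sampled is at most $e^{-\lambda\beta}$. This event is independent of the event $Z\subseteq R$, which depends only on the dipaths meeting $Z$. The failure probability is thus at most
$$e^{-\lambda\beta}\sum_Z\Pr[Z\subseteq R]=e^{-\lambda\beta}\;\mathbb E\sum_{i<j}\binom{|R|}{i}\le e^{-\lambda\beta}\lambda^k\,\mathbb E\,(1+1/\lambda)^{|R|}.$$
Now $|R|\le3\sum_P N_P$, and $\sum_PN_P$ is a Poisson variable with mean at most $\lambda k$. Therefore
$$\mathbb E\,(1+1/\lambda)^{|R|}\le\exp\big(\lambda k((1+1/\lambda)^3-1)\big)\le e^{7k}.\qquad\square$$

Let $\ell(P)$ be the cost of the last arc of the dipath $P$.

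**Lemma 3.2.** *Take a $\lambda$-sample of a packing of total weight $W\ge k-w/4$. With probability at least $1-k(e^7\lambda)^ke^{-\lambda w/2}$, the union of the sampled dipaths carries a $(k-\Delta)$-flow whose arcs entering $t$ have total cost at most $4\sum_Pf_P\,\ell(P)$.*

**Proof.** Sort the dipaths by nondecreasing $\ell(P)$, and assign to them consecutive subintervals of $(0,W]$ of lengths $f_P$, each closed on the right. Let $\psi$ be the nondecreasing function equal to $\ell(P)$ on the interval of $P$. For $j=1,\dots,k-\Delta$, put $z_j=j-1+w/2$. Then
$$z_j+\tfrac14\le k-\tfrac w2+\tfrac14\le W .$$
The intervals $[z_j,z_j+1/4]$ are disjoint, so
$$\sum_j\psi(z_j)\le4\int_0^W\psi=4\sum_Pf_P\,\ell(P). \tag{3.1}$$

Let $\mathcal P_j$ be the shortest initial part of the sorted list with weight at least $z_j$. Its dipaths satisfy $\ell(P)\le\psi(z_j)$. Let $Q_j$ be the union of the sampled dipaths of $\mathcal P_j$. By Lemma 3.1 with $\beta=w/2$, with the stated probability $Q_j$ carries a $j$-flow for every $j$.

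In that case start with the zero flow. Since $Q_{j-1}\subseteq Q_j$, a $(j-1)$-flow in $Q_{j-1}$ can be augmented to a $j$-flow in $Q_j$ along a simple augmenting path. This path meets $t$ only in its last arc, which costs at most $\psi(z_j)$. The result follows from (3.1). □

### 3.2. Sampling for all demands together

Let $x\in P_k(G,H)$. For each demand $h=(s,t)$, let $f^h$ be a flow as in Lemma 2.1(1). Write $\phi_h(z)$ for the flow through a node $z\neq s,t$ of $\tilde G_h$, and put $\phi_h(s)=\phi_h(t)=0$. We decompose $f^h$ into dipaths. An arc from $s$ to $t$ keeps its flow value as its weight. A dipath $P$ with arcs $a_1,a_2,a_3$ of positive flow and inner nodes $u,v'$ gets the weight
$$f^h_P=f^h(a_1)\cdot\frac{f^h(a_2)}{\phi_h(u)}\cdot\frac{f^h(a_3)}{\phi_h(v')}.$$
By flow conservation, these weights add up to $f^h$ on every arc.

For $u\in V$ let $M(u)=\max_h\phi_h(u)$, and put $J=\lceil\log_2(4d\kappa)\rceil$. We say that $u$ is *relevant* for $h$ if $\phi_h(u)>2^{-J}M(u)$. Let $\mathcal P_h$ consist of the dipaths with one arc and the dipaths whose first inner node is relevant for $h$. Since $\sum_uM(u)\le dk$, the discarded weight is at most $2^{-J}dk\le w/4$. Thus $\mathcal P_h$ is a packing of total weight at least $k-w/4$.

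The following procedure makes correlated choices around each node, as Dinitz and Krauthgamer [20] do for spanners. It is implemented with exponential clocks (see [21]).

**Lemma 3.3.** *For every $\lambda\ge1$ one can generate a random set $F_0\subseteq E$ and, for each demand $h$, a $\lambda$-sample of $\mathcal P_h$, such that:*

1. *every ordinary arc of a sampled dipath, other than its last arc, comes from an edge of $F_0$;*
2. *$\mathbb E\,c(F_0)\le12\lambda J\,cx$.*

*The samples of different demands need not be independent.*

**Proof.** For each $u\in V$ with $M(u)>0$ and each value $\mu=2^{-i}M(u)$, $i=1,\dots,J$, perform a Poisson number of *trials of type $(u,\mu)$*, with mean $6\lambda\mu$. In each trial, draw exponential variables of rate 1: one variable $\xi_e$ for each $e\in\delta(u)$, and one further variable $\xi_0$. All these choices are independent. Put $e$ in $F_0$ if $\xi_e\le x(e)/\mu$.

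A trial selects $e$ with probability at most $x(e)/\mu$, and $e$ is involved in at most $2J$ types. This proves (2).

Now fix $h$ and a node $u$ that is relevant for $h$. Write $\phi=\phi_h(u)$, and let $\mu$ be the value with $\mu<\phi\le2\mu$. Consider a trial of type $(u,\mu)$. Give each ordinary arc of $\tilde G_h$ entering or leaving $u$ the variable of its edge, and give $(u,u')$ the variable $\xi_0$. Distinct arcs get distinct variables.

Let $a_1$ minimize $\xi_a/f^h(a)$ over the arcs of positive flow entering $u$, and let $a_2$ do so over those leaving $u$. Each of $a_1,a_2$ is then chosen with probability proportional to its flow. Each of the two minima is exponential with rate $\phi$, and the two arcs and the two minima are mutually independent.

Call the trial *successful* if both minima are at most $1/\phi$. This has probability $\pi=(1-e^{-1})^2>1/3$. In a successful trial, if $a_1$ or $a_2$ comes from an edge $e$, then
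$$\xi_e\le x(e)/\phi\le x(e)/\mu,$$
so $e\in F_0$. Choose an arc $a_3$ leaving the head of $a_2$, with probability proportional to its flow. Finally, report the dipath $(a_1,a_2,a_3)$ with probability $\phi/(6\mu\pi)<1$.

A trial reports a given dipath $P$ through $u$ with probability
$$\pi\cdot\frac{f^h_P}{\phi}\cdot\frac{\phi}{6\mu\pi}=\frac{f^h_P}{6\mu}.$$
By the splitting property of the Poisson distribution, the numbers of reports of these dipaths are independent Poisson variables with means $\lambda f^h_P$. Different nodes $u$ use different trials. For the dipaths with one arc, draw independent Poisson variables directly. This gives a $\lambda$-sample of $\mathcal P_h$ with property (1). □

### 3.3. The algorithm

**Theorem 3.1.** *There is a randomized algorithm which, given $x\in P_k(G,H)$ and an integer $\Delta$ with $0\le\Delta<k$, finds in expected polynomial time a $(k-\Delta)$-solution of cost at most*
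$$\min\{d,\;8p+O(\kappa\log^2 2d)\}\cdot cx .$$

**Proof.** The factor $d$ is given by Corollary 2.1, so we may assume that $\kappa\le d$. Apply Lemma 3.3 with $\lambda=40\kappa\ln 2d$. Then
$$e^7\lambda\le2^{14}(2d)^2\le(2d)^{16}\qquad\text{and}\qquad e^{-\lambda w/2}=(2d)^{-20k}.$$
The failure probability in Lemma 3.2 is thus at most $k(2d)^{-4k}\le1/(8d)$ for each demand. By Markov's inequality, $c(F_0)\le24\lambda J\,cx$ with probability at least $1/2$. So with probability at least $3/8$, this bound holds and no demand fails.

In that case compute, for each demand $h=(s,t)$, a $(k-\Delta)$-flow in the union of its sampled dipaths that minimizes the cost of the arcs entering $t$. Add the edges of these arcs to $F_0$. By Lemmas 3.3(1) and 2.1(2), the result is a $(k-\Delta)$-solution.

By Lemma 3.2, the edges added for $h$ cost at most $4\sum_{e\in\delta(t)}c(e)x(e)$. Each node is the head of at most $p$ demands, and each edge has two ends. Hence the total cost is at most $(8p+24\lambda J)\,cx$, where $\lambda J=O(\kappa\log^22d)$.

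The expected number of trials is at most $6\lambda\sum_uM(u)\le6\lambda dk$, and $k\le|E|$. Feasibility and cost can be checked, so we repeat the procedure until it succeeds. For the same reason, it is enough to draw the random variables with polynomial precision. We return the cheaper of this solution and that of Corollary 2.1. □

**Corollary 3.1.** *The kHNDP has a randomized $O(\sqrt d+k\log^22d)$-approximation algorithm. If $H$ is a forest and $0<\varepsilon<1$, one can find a subgraph with at least $(1-\varepsilon)k$ edge-disjoint 3-$st$-paths for each demand, at a cost of $O(\varepsilon^{-1}\log^22d)$ times the optimum for $k$ paths.*

**Proof.** Take $\Delta=0$ and $\Delta=\lfloor\varepsilon k\rfloor$, respectively. □

## 4. The integrality gap

We now show that each of the parameters $p$, $\kappa$ and $d$ is needed in Theorem 3.1, whatever the demand graph.

**Lemma 4.1.** *If $\Delta\le k/2$, then $\gamma(H,k,\Delta)\ge p/4$.*

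**Proof.** A *$q$-lift* of $H$ has $q$ copies of each terminal and, for each demand, a perfect matching between the copies of its two ends. It is well known that there are lifts with arbitrarily large $q$ and girth.

To see this, given a graph $K$, form the lift on $V(K)\times\mathbb Z_2^{E(K)}$ in which an edge $e=uv$ joins $(u,z)$ to $(v,z+\mathbf 1_e)$. A cycle of the lift projects to a closed walk that never turns back and uses every edge an even number of times. The edges of such a walk contain a cycle, so the girth at least doubles. The construction can be repeated.

Take a $q$-lift with $q\ge k$ and with no cycle of length at most $kd$. Let $G$ be obtained from it by adding the terminals and joining each to its copies. Let $S'$ attain the maximum in (2.1). This maximum is at least $1/2$ and larger than $p-1$, so it is at least $p/2$. Give cost 1 to the edges incident with terminals of $S'$, and cost 0 to the others.

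Each demand has exactly $q$ 3-$st$-paths, one through each edge of its matching, and they are edge-disjoint. Thus the constant vector $k/q$ lies in $P_k(G,H)$. It costs $k|S'|$.

In a $(k-\Delta)$-solution, choose $k-\Delta$ paths for each demand of $D(S')$. Their middle edges are distinct and number at most $kd$, so they form a forest. This forest has more than $(k-\Delta)|D(S')|$ nodes, and each of them is joined to its terminal by an edge of cost 1 of the solution. The ratio of the two costs is at least $|D(S')|/(2|S'|)\ge p/4$. □

For the other two bounds we use path systems of a simple kind. Suppose that for each demand $h$, the set $U$ is split into $q$ classes, possibly empty. Let $\Gamma_h$ have one source and one sink, joined by internally disjoint dipaths, one through all the elements of each class. Then $\nu_h(Y)=1$ if and only if $Y$ contains a class of $h$. We call this a *partition system*.

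Consider the graph $G$ of Section 2.4 for a disjoint union of copies of a partition system. Let $\bar x$ be equal to 1 on the free edges and to $1/q$ on the others. Then
$$\bar x\in P_k(G,H). \tag{4.1}$$
Indeed, fix $h$ and let $Y_i$ be the union, over all copies, of the $i$th class of $h$. By Lemma 2.2, the incidence vector of $G_{Y_i}$ satisfies the inequalities of $h$. The vector $\bar x$ is the average of these $q$ vectors.

**Lemma 4.2.** *Let $1\le q\le d$ be an integer and $N=\lceil60q\ln(q+1)\rceil$. If $\kappa\ge8N+2$, then $\gamma(H,k,\Delta)\ge q/24$.*

**Proof.** Split a set of $N$ elements into $q$ classes in $q$ independent ways, placing each element uniformly at random each time. Choose at least $q/4$ of these partitions, and one class in each. There are at most $(q+1)^q$ such choices.

For a fixed choice, each element lies in a chosen class with probability at least $1-e^{-1/4}>0.22$, independently of the others. By Hoeffding's inequality, the probability that fewer than $N/8$ elements do so is at most
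$$e^{-2(0.095)^2N}<e^{-N/60}\le(q+1)^{-q}.$$
So we can fix the partitions in such a way that every choice covers at least $N/8$ elements.

Give these partitions to $q$ of the demands, and give the first of them to each remaining demand. Take $m=2w$ disjoint copies of this partition system. Since $4mN+m\le w\kappa=k$, the graph $G$ is defined. The vector in (4.1) costs $mN/q$.

Let $Y$ be the set of elements whose edges belong to some given $(k-\Delta)$-solution. By Lemma 2.2, $\nu_h(Y)\ge m-\Delta>m/2$ for every $h$. Say that a copy *serves* $h$ if $Y$ contains a class of $h$ in that copy. Each of the $q$ demands is served by more than half of the copies. If a fraction $\theta$ of the copies serve at least $q/4$ of these demands, then $\theta+(1-\theta)/4\ge1/2$, so $\theta\ge1/3$. Hence $|Y|\ge(m/3)(N/8)$, and the ratio is at least $q/24$. □

**Lemma 4.3.** *If $q\ge d$ is a prime and $k\ge4q^2+1$, then $\gamma(H,k,0)\ge d-\binom d2/q$.*

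**Proof.** Number the demands $1,\dots,d$. Consider the partition system on $U=\mathbb Z_q^2$ in which the classes of $h$ are the lines of slope $h$. The vector in (4.1) costs $q$. A good set contains $d$ lines of distinct slopes, and any two of them share one point. So it has at least $dq-\binom d2$ elements. □

**Theorem 4.1.** *There are absolute constants $C_1,C_2>0$ such that, for every demand graph $H$ and all integers $k\ge1$ and $0\le\Delta\le k/2$,*
$$C_1\min\Big\{d,\;p+\frac{\kappa}{\log2\kappa}\Big\}\;\le\;\gamma(H,k,\Delta)\;\le\;\min\big\{d,\;8p+C_2\,\kappa\log^22d\big\}.$$
*Moreover, $\lim_{k\to\infty}\gamma(H,k,0)=d$ for every $H$.*

**Proof.** The upper bound is Theorem 3.1. If $\kappa$ exceeds a suitable absolute constant, the largest $q$ allowed in Lemma 4.2 is $\Omega(\min\{d,\kappa/\log2\kappa\})$. Together with Lemma 4.1 this gives the lower bound. For smaller $\kappa$, Lemma 4.1 alone gives it. The limit follows from Lemma 4.3 and Corollary 2.1. □

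In particular, $\gamma(H,k,\Delta)$ is within a factor $O(\log^22d)$ of $\min\{d,p+\kappa\}$.

## 5. Complexity for a fixed demand graph

If both $H$ and $k$ are fixed, the kHNDP can be solved in polynomial time by enumerating sets of at most $3kd$ edges. In this section $H$ is fixed and $k$ is part of the input.

### 5.1. Label cover

A *label cover instance* consists of a bipartite graph with sides $X^0,X^1$ and edge set $C$, a finite alphabet $\Sigma$, and a nonempty relation $R_e\subseteq\Sigma\times\Sigma$ for each $e\in C$. The ends of $e$ are written $e^0\in X^0$ and $e^1\in X^1$. A labeling $g:X^0\cup X^1\to\Sigma$ *satisfies* $e$ if $(g(e^0),g(e^1))\in R_e$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

We use the following standard consequence of the PCP theorem [22] and the parallel repetition theorem [23]. For the regularity, see Feige [24].

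**Theorem 5.1** ([22–24]). *For every $\eta>0$ there are an alphabet $\Sigma$ and integers $b_0,b_1$ for which the following is NP-hard. Given a label cover instance over $\Sigma$ in which all nodes of $X^i$ have degree $b_i$, $i=0,1$, distinguish value $1$ from value at most $\eta$.*

We may assume that all nodes have the same degree $b$. Indeed, replace each node of $X^i$ by $b_i$ copies, and each edge by a complete bipartite graph with the same relation. All degrees become $b=b_0b_1$. The value is unchanged, since a labeling of the copies gives a labeling of the original nodes with the same expected fraction of satisfied edges, by choosing a random copy of each node.

### 5.2. From label cover to path systems

As in Feige's multi-prover system [24], we want the $d$ demands to agree everywhere when the value is 1, and any two of them to disagree almost everywhere when the value is small. The difficulty is that a dipath has no memory. Its possible continuations depend only on its current node, and this node is shared with the other demands. We therefore ask $r$ questions at once, and pass from $X^0$ to $X^1$ one coordinate at a time.

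Fix an integer $r\ge1$. A *row* is a sequence $\mathbf e=(e_1,\dots,e_r)\in C^r$. For $i=0,\dots,r$, its *$i$th view* is
$$v_i(\mathbf e)=(e_1^1,\dots,e_i^1,\;e_{i+1}^0,\dots,e_r^0).$$
An *answer* to $\mathbf e$ is a choice of a pair $(\alpha_j,\beta_j)\in R_{e_j}$ for every $j$. Its *$i$th trace* is
$$(\beta_1,\dots,\beta_i,\;\alpha_{i+1},\dots,\alpha_r)\in\Sigma^r.$$
Observe that a sequence $\tau_0,\dots,\tau_r$ in $\Sigma^r$ is the sequence of traces of an answer to $\mathbf e$ if and only if, for $j=1,\dots,r$,
$$\tau_{j-1}\text{ and }\tau_j\text{ agree outside coordinate }j,\quad\text{and}\quad(\tau_{j-1}(j),\tau_j(j))\in R_{e_j}. \tag{5.1}$$
Each of these conditions involves only two consecutive traces, so they can be checked along a dipath.

Number the demands $1,\dots,d$. A *cell of level $i$* is a tuple $z=(i;\mathbf e^{(1)},\dots,\mathbf e^{(d)})$ in which the $d$ rows have the same $i$th view. Each view is shared by $b^r$ rows. So for given $i$ and $h$, every row is the $h$th row of exactly $b^{r(d-1)}$ cells of level $i$. In particular, all levels have the same number of cells. Let $n_0$ be the total number of cells, and put
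$$U=\{(z,\tau):\ z\text{ a cell},\ \tau\in\Sigma^r\}.$$

The digraph $\Gamma_h$ is a disjoint union of $m=|C|^r$ pieces, one for each row $\mathbf e$. To build the piece of $\mathbf e$, list the cells whose $h$th row is $\mathbf e$ by nondecreasing level. Add a source with arcs to all elements of the first cell, and a sink with arcs from all elements of the last cell. For consecutive cells $z,z'$ of the list, add an arc from $(z,\tau)$ to $(z',\tau')$ in the following two cases:

- $z$ and $z'$ have the same level, and $\tau=\tau'$;
- $z$ and $z'$ have levels $j-1$ and $j$, and $\tau_{j-1}=\tau$, $\tau_j=\tau'$ satisfy (5.1).

The dipaths from the source to the sink of this piece correspond exactly to the answers to $\mathbf e$.

A *strategy* assigns an answer to every row. Given strategies $\sigma_1,\dots,\sigma_d$ and a cell $z=(i;\mathbf e^{(1)},\dots,\mathbf e^{(d)})$, let $\tau_h(z)$ be the $i$th trace of $\sigma_h(\mathbf e^{(h)})$. By the correspondence above, the minimum size of a good set is
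$$\min_{\sigma_1,\dots,\sigma_d}\ \sum_z\big|\{\tau_1(z),\dots,\tau_d(z)\}\big|. \tag{5.2}$$

**Lemma 5.1.** *If the label cover instance has value 1, then (5.2) equals $n_0$.*

**Proof.** Let all strategies answer according to one labeling that satisfies every edge. The $i$th trace then depends only on the $i$th view, so each cell contributes exactly 1. No cell can contribute less. □

**Lemma 5.2.** *Suppose that the label cover instance has value at most $\eta=1/\binom{r+1}2$. For all strategies and all $h\ne h'$, the fraction of cells $z$ with $\tau_h(z)=\tau_{h'}(z)$ is at most $2/(r+1)$.*

**Proof.** For each level $i$ and each possible $i$th view $v$, choose uniformly at random a row with this view. Let $g_i(v)\in\Sigma^r$ be the $i$th trace of the answer given by $\sigma_{h'}$ to that row. Independently, choose a uniformly random row $\mathbf e$. Let $\mathcal E_i$ be the event that the $i$th trace of $\sigma_h(\mathbf e)$ equals $g_i(v_i(\mathbf e))$. Let $K$ be the number of events among $\mathcal E_0,\dots,\mathcal E_r$ that occur.

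In a uniformly random cell of level $i$, the $h$th row is uniform, and the $h'$th row is uniform among the rows with the same $i$th view. The fraction to be bounded is therefore $\mathbb EK/(r+1)$.

Let $i<j$. The $j$th coordinate of the $i$th trace of an answer is $\alpha_j$, and that of its $j$th trace is $\beta_j$. So if $\mathcal E_i$ and $\mathcal E_j$ both occur, then
$$\big(g_i(v_i(\mathbf e))(j),\ g_j(v_j(\mathbf e))(j)\big)\in R_{e_j}. \tag{5.3}$$
Condition on the maps $g_0,\dots,g_r$ and on all the edges $e_l$ with $l\ne j$. The edge $e_j$ is still uniform in $C$. The first entry in (5.3) is now a function of $e_j^0$ alone, and the second is a function of $e_j^1$ alone. These two functions form a labeling, and (5.3) says that it satisfies $e_j$. Hence $\Pr[\mathcal E_i\cap\mathcal E_j]\le\eta$.

Since $K\le1+\binom K2$ for every integer $K\ge0$, we get $\mathbb EK\le1+\binom{r+1}2\eta=2$. □

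### 5.3. The approximation threshold

We can now prove the main result.

**Theorem 5.2.** *Fix a demand graph $H$ with $d\ge2$ edges and a constant $\rho$ with $1\le\rho<d$. With $k$ part of the input, it is NP-hard to approximate the kHNDP with demand graph $H$ within the factor $\rho$. This holds even for simple graphs with costs 0 and 1.*

**Proof.** Choose $r$ such that $d-d(d-1)/(r+1)>\rho$, and apply Theorem 5.1 with $\eta=1/\binom{r+1}2$. Build the path system of Section 5.2, and then the graph $G$ of Section 2.4 with $k=4|U|+m$. Since $r$, $d$, $b$ and $|\Sigma|$ are constants, this takes polynomial time. By Lemma 2.2, the optimum of the kHNDP is the quantity (5.2).

If the label cover instance has value 1, this optimum is $n_0$ by Lemma 5.1. Suppose that the value is at most $\eta$. The number of distinct traces in a cell is at least $d$ minus the number of pairs $h<h'$ whose traces agree there. By Lemma 5.2, the optimum is at least
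$$n_0\Big(d-\binom d2\frac2{r+1}\Big)>\rho\,n_0 .$$
A $\rho$-approximation algorithm would thus distinguish the two cases. □

By Corollary 2.1 the factor $d$ is attained, so it is the exact threshold. The same construction applies to directed graphs.

**Corollary 5.1.** *Fix $d\ge2$ and $1\le\rho<d$. Given a digraph with arc costs, a root, $d$ terminals and an integer $k$, it is NP-hard to approximate within $\rho$ the minimum cost of a subgraph with $k$ arc-disjoint dipaths from the root to each terminal. This holds even for acyclic digraphs in which every dipath has at most three arcs.*

**Proof.** Let $H$ be a star oriented away from its centre $s$, and let $G$ be the graph of the previous proof. Form the union of the digraphs $\tilde G_h$, identifying common nodes and arcs. Delete the copies $u,u'$ that stand for terminals $u$, since they lie on no dipath from $s$ to a terminal. Of the two arcs of an edge $u^-u^+$, keep only the one leaving $u^-$.

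The first half of the proof of Lemma 2.2 uses the edges $u^-u^+$ only in this direction. The second half uses only that the paths have distinct first edges and distinct last edges. So the optimum of the directed instance is again (5.2). □

### 5.4. The polytope

Let $\mathrm{kHNDP}(G,H)$ be the convex hull of the incidence vectors of the $k$-solutions. The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. It does not increase when one passes to a face or to a projection. For $d=1$, the extension complexity of $\mathrm{kHNDP}(G,H)$ is $O(|V|+|E|)$, by [1] and Lemma 2.1. For $d\ge2$ we use the following result.

**Theorem 5.3** ([25,26]). *The correlation polytope $\mathrm{conv}\{zz^T:z\in\{0,1\}^l\}$ has extension complexity $2^{\Omega(l)}$.*

**Theorem 5.4.** *For every fixed demand graph $H$ with at least two edges, there are simple graphs $G$ with an arbitrarily large number $n$ of nodes, and integers $k=\Theta(n)$, such that $\mathrm{kHNDP}(G,H)$ has extension complexity $2^{\Omega(\sqrt n)}$.*

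**Proof.** Let $U$ consist of the tuples $(i,j,\alpha,\beta)$ with $1\le i,j\le l$ and $\alpha,\beta\in\{0,1\}$, where $\alpha=\beta$ if $i=j$. We think of $(i,j)$ as a position in an $l\times l$ array.

The digraph $\Gamma_1$ has one piece for each row $i$ of the array. Its source has arcs to the elements in position $(i,1)$, and its sink has arcs from those in position $(i,l)$. It also has all arcs from $(i,j,\alpha,\beta)$ to $(i,j+1,\alpha,\beta')$. The digraph $\Gamma_2$ is defined in the same way along the columns, with $\beta$ kept constant instead of $\alpha$. For $h>2$ let $\Gamma_h$ be a copy of $\Gamma_1$. Build $G$ with $m=l$ and $k=4|U|+l$. Both $n$ and $k$ are $\Theta(l^2)$.

Write $y_u$ for the variable of the edge $u^-u^+$. A good set has an element in every position, so $y(U)\ge l^2$ is valid for the polytope by Lemma 2.2. Consider the face on which this inequality is tight and all free edges have value 1. Its vertices correspond to the good sets with exactly one element per position.

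In such a set $\alpha$ is constant along each row, $\beta$ is constant along each column, and the two agree on the diagonal. These sets are therefore exactly the sets $\{(i,j,z_i,z_j):1\le i,j\le l\}$ with $z\in\{0,1\}^l$. The projection of the face onto the variables $y_{(i,j,1,1)}$ is the correlation polytope, and Theorem 5.3 applies. □

## 6. Concluding remarks

We have studied the relaxation of [1] for an arbitrary demand graph. When $k$ is unrestricted, both its integrality gap and the approximation threshold of the problem are equal to the number of demands. Consequently, unless P = NP, no family of valid inequalities that can be separated in polynomial time lowers the worst-case gap to a constant below $d$. For bounded $k$, or when a fixed fraction of the paths (at most half) may be lost, the gap is instead given by the pseudoarboricity of the demand graph, up to polylogarithmic factors.

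Some questions remain open. The two bounds of Theorem 4.1 differ by a factor polylogarithmic in $d$. The linear dependence on $k$ in Theorem 3.1 is nearly optimal with respect to the relaxation, but we have not proved a matching hardness result in terms of $k$. Finally, all our lower bounds on approximation rely on edges of cost zero, and better guarantees may hold for metric or unit costs.
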